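# Sharp training rates for physics-informed machine learning of nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how fast gradient descent trains physics-informed models for a class of semilinear PDEs that includes the two-dimensional Navier–Stokes equations. Our main result bounds the mean loss over the first $k$ steps, from above and from below, by the resolvent of an operator built from the tangent kernel and the linear part of the PDE. It needs neither a spectral gap nor a starting point near the solution, and it applies to shallow networks of finite width with all weights trained. We also extend the condition number bound of De Ryck, Bonnet, Mishra and de Bézenac from linear to semilinear equations. As applications, we compute exact convergence exponents and show that a preconditioner computed once, at initialization, gives global linear convergence down to a prescribed accuracy.

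## 1 Introduction

Physics-informed machine learning approximates the solution of a partial differential equation (PDE) by minimizing its residual over a parametric family of functions, usually neural networks (Raissi et al., 2019). The minimization is often the hardest part. Gradient descent can be very slow, or can stall at a large loss, even on simple equations (Krishnapriyan et al., 2021).

De Ryck et al. (2024) explained this through conditioning. Their Theorems 2.3 and 2.4 show that a linearized form of gradient descent reaches accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps. Here $\kappa$ is the condition number of the Hermitian square of the differential operator composed with the tangent kernel operator. This result has three restrictions. It concerns linear PDEs, and the authors leave nonlinear ones open. It is only an upper bound. Finally, it degenerates for wide networks, where the linearization is supposed to hold, because $\kappa$ grows at least linearly with the width.

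How fast, then, does gradient descent solve a nonlinear PDE? The loss is now non-convex even for linear models, and the kernel governing the residual changes during training (Bonfanti et al., 2024). The strongest result we know is due to Sirignano et al. (2026). For semilinear elliptic equations with a bounded nonlinearity, they prove that clipped gradient flow converges to the solution as width and time tend to infinity. Their theorems give no rate and no bound on the width. We answer the quantitative question for a larger class of equations. Our contributions are as follows.

- We prove matching upper and lower bounds on the mean training loss of ordinary gradient descent (Theorem 2.6). They cover linear PDEs, the equations of Sirignano et al. (2026), and the viscous Burgers, Allen–Cahn and two-dimensional Navier–Stokes equations with data of any size.
- We extend the $O(\kappa\log(1/\varepsilon))$ bound to these equations and to the actual iterates of nonlinear models (Theorem 2.7).
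- We verify the hypotheses for shallow networks whose width is at most quadratic in the training time, up to logarithms (Theorem 3.2). For solutions of finite smoothness, this gives exact exponents for powers of ReLU and an inverse-logarithmic lower bound for tanh (Corollary 3.3).
- We show that one fixed preconditioner reduces the number of steps to $O(\log(1/\varepsilon))$, uniformly in the width (Theorem 3.4).

All proofs are in the supplementary material (**SM**).

## 2 Analyzing training for nonlinear PDEs in terms of a resolvent.

**Setting.** Let $X,Y$ be real separable Hilbert spaces. We write the PDE, together with its boundary or initial conditions, as
$$F(u):=\mathcal Lu+\mathcal N(\iota u)=0. \tag{2.1}$$
Here $\mathcal L:X\to Y$ is a linear isomorphism, $\iota$ is a compact linear map from $X$ to a Banach space $W$, and $\mathcal N\in C^1(W;Y)$ contains the nonlinearity and the data. We give $X$ the norm $\|u\|=\|\mathcal Lu\|_Y$. Unlabelled norms are those of $X$, of $Y$ or of Euclidean space, or the associated operator norms. Fix any $M>0$ and set
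$$\mathcal J(u)=\tfrac12\|F(u)\|^2,\qquad \mathcal S=\{u\in X:\|F(u)\|\le M\}.$$

**Assumption 2.1.**

- **(A1)** $\mathcal S$ is bounded, and $F$ has a zero $u^*$ at which $F'(u^*)$ is injective.
- **(A2)** $u^*$ is the only critical point of $\mathcal J$ in $\mathcal S$.
- **(A3)** There are a Banach space $Z\subset X$ with $\|\cdot\|\le\|\cdot\|_Z$ and a constant $\beta$ such that $\|F(u+z)-F(u)-F'(u)z\|\le\beta\|z\|_Z^2$ whenever $u\in\mathcal S$ and $\|z\|_Z\le1$.

These conditions involve only the PDE and the norm of its residual. The next result (proved in **SM** A.1) lists examples. In it, $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $\lambda>0$ is a penalty weight, and $f,g$ are square integrable.

**Proposition 2.2.** *Assumption 2.1 holds for every $M$ in the following cases.*

*(a) $F(u)=(\mathcal Du-f,\sqrt\lambda(u|_{\partial\Omega}-g))\in L^2(\Omega)\times L^2(\partial\Omega)$ for any linear differential operator $\mathcal D$ with bounded coefficients, provided $\inf\mathcal J=0$ over smooth functions.*

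*(b) $F(u)=\mathcal Lu+\varphi(u,\nabla u)-f\in L^2(\Omega)$ on $H^2\cap H_0^1$. Here $\mathcal L$ is a coercive uniformly elliptic second-order operator with smooth coefficients, and $\varphi\in C_b^2$. The solution is assumed to exist and be unique, and every $F'(u)$ is assumed surjective. This is the class of Sirignano et al. (2026).*

*(c) $F(u)=(-\Delta u+\varphi(u)-f,\sqrt\lambda(u|_{\partial\Omega}-g))\in L^2(\Omega)\times L^2(\partial\Omega)$, where $\varphi\in C^2$, $\varphi'\ge0$, and $\varphi',\varphi''$ are bounded.*

*(d) $F(u)=(\partial_tu-\nu\Delta u+\varphi[u]-f,\sqrt\lambda(u(0)-g))\in L^2((0,t_f)\times\mathbb T^d)\times H^1(\mathbb T^d)$, for any $\nu,t_f>0$ and $g\in H^1$, with one of the following nonlinearities:*

- *Burgers: $d=1$ and $\varphi[u]=u\,\partial_xu$.*
- *Allen–Cahn: $d\le3$ and $\varphi[u]=u^3-u$.*
- *Navier–Stokes in vorticity form: $d=2$ and $\varphi[u]=(\nabla^\perp\Delta^{-1}u)\cdot\nabla u$, all functions having zero spatial mean.*

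*One may take $Z=X$ in (a) and (d), in (b) if $d\le4$, and in (c) if $d\le2$.*

**Models and gradient descent.** A model is a map $\mathbb R^n\ni\theta\mapsto u_\theta\in X$ with an initial parameter $\theta_0$, such that $u_{\theta_0}\in\mathcal S$ and $\theta\mapsto u_\theta-u_{\theta_0}$ is $C^1$ with values in $Z$. It is trained by
$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k),\qquad L(\theta)=\mathcal J(u_\theta). \tag{2.2}$$
We write $T_\theta:\mathbb R^n\to X$ for the derivative of the model, $T_\theta^\dagger$ for its adjoint, and $T=T_{\theta_0}$.

**Definition 2.3.** The model is *$(b,\mu)$-flat* if there is a seminorm $|\cdot|_*$ on $\mathbb R^n$ such that
$$\|T_\theta h\|_Z\le b\|h\|,\qquad \|T_\theta-T_{\theta'}\|\le\mu\|\theta-\theta'\|,\qquad |T_\theta^\dagger v|_*\le\mu\|v\|$$
for all $h\in\mathbb R^n$, $v\in X$ and $\theta,\theta'\in\Sigma:=\{\theta:|\theta-\theta_0|_*\le1\}$.

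Linear models are flat with $\mu=0$ and the zero seminorm. We will see that networks of width $m$ are flat with $\mu$ of order $m^{-1/2}$, up to logarithms.

The Gram matrix $\mathbb A=T^\dagger T$ has entries $\langle\mathcal L\phi_i,\mathcal L\phi_j\rangle_Y$, where $\phi_i=\partial_{\theta_i}u_{\theta_0}$. It is the matrix of De Ryck et al. (2024), formed from the linear part of the PDE. The operator $K=TT^\dagger$ has the same nonzero eigenvalues. Formally, $K$ is the tangent kernel operator composed with the Hermitian square $\mathcal L^*\mathcal L$. Our central quantity is its resolvent form
$$E(\tau;v)=\langle v,(I+\tau K)^{-1}v\rangle=\min_h\Big\{\|Th-v\|^2+\frac{\|h\|^2}{\tau}\Big\}. \tag{2.3}$$
We set $e=u^*-u_{\theta_0}$ and $E(\tau)=E(\tau;e)$. By the spectral theorem, $E(\tau;v)$ is nonincreasing in $\tau$ and $\tau E(\tau;v)$ is nondecreasing.

**Characterization of the loss landscape.** The absence of spurious critical points in $X$ does not by itself give a rate. The model sees only $T_\theta^\dagger\nabla\mathcal J$, which can be tiny while $\nabla\mathcal J$ is large. The following lemma (proved in **SM** A.2) overcomes this. Wherever $-\nabla\mathcal J$ fails to point towards the solution, it has a large component along one of finitely many fixed functions.

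**Lemma 2.4.** *Under Assumption 2.1 there are $B\ge1$ and $v_1,\dots,v_N\in X$ such that every $u\in\mathcal S$ satisfies*
$$\|F'(u)\|\le B,\qquad B^{-1}\|u-u^*\|\le\|F(u)\|\le B\|u-u^*\|, \tag{2.4}$$
*and at least one of*
$$\text{(i)}\ \ \langle\nabla\mathcal J(u),u-u^*\rangle\ge\tfrac34\|F(u)\|^2,\qquad\text{(ii)}\ \ \max_i\langle\nabla\mathcal J(u),v_i\rangle\ge3BM.$$

We fix $B$ and the $v_i$. A model is *$R$-resolving* if there are $h_1,\dots,h_N$ with $\|h_i\|\le R$ and $\|Th_i-v_i\|\le1$. This requirement does not tighten as the target accuracy increases. For linear PDEs, (i) always holds, so we can take $N=1$, $v_1=0$ and $R=0$.

From now on Assumption 2.1 is in force. In this section, $c$ and $C$ denote positive constants that depend only on the PDE, $M$ and $\beta$, and never on the model. Lemma 2.4 leads to a Lyapunov inequality (proved in **SM** A.3), in which the decrease of the loss pays for the steps where (i) fails.

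**Lemma 2.5.** *There is $c_0\in(0,1]$, independent of the model, with the following property. Let the model be $(b,\mu)$-flat and $R$-resolving, and let $\eta(b^2+\mu)\le c_0$. Suppose that $\theta$, $\theta^+=\theta-\eta\nabla L(\theta)$ and $\vartheta$ lie in $\Sigma$, that $u_\theta\in\mathcal S$, and that $\mu R\|\theta-\theta_0\|\le1$. Then $L(\theta^+)\le L(\theta)$, and for every $A\ge8R^2+2\eta$,*
$$\|\theta^+-\vartheta\|^2+AL(\theta^+)\le\|\theta-\vartheta\|^2+AL(\theta)-2\eta L(\theta)+2\eta B^2\epsilon^2, \tag{2.5}$$
*where $\epsilon=\|u_\vartheta-u^*\|+\frac\mu2\|\theta-\vartheta\|^2$.*

**Convergence of gradient descent.** We can now state the main result (proved in **SM** A.4).

**Theorem 2.6.** *Let the model be $(b,\mu)$-flat and $R$-resolving, and let $\eta(b^2+\mu)\le c_0$. For $k\ge1$ set $\tau=\eta k$ and $\bar E=E(\tau)+R^2/\tau$. If $\mu\tau\max\{\bar E,\bar E^{1/2}\}\le c$, then $L(\theta_0)\ge\dots\ge L(\theta_k)$ and*
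$$c\,E(\tau)\ \le\ \frac1k\sum_{j=0}^{k-1}L(\theta_j)\ \le\ C\Big(E(\tau)+\frac{R^2}{\tau}\Big). \tag{2.6}$$
*In particular, $L(\theta_k)+\|u_{\theta_k}-u^*\|^2\le C\bar E$.*

For linear models the condition on $\mu$ is void. Since $E(\tau)\ge\|e\|^2/(1+\tau b^2)$, the term $R^2/\tau$ is at most $2b^2R^2\|e\|^{-2}E(\tau)$ once $\tau\ge b^{-2}$. The two sides of (2.6) therefore have the same order in $\tau$. Moreover, $E$ depends on the nonlinearity only through $u^*$. In this sense, the nonlinear equation trains at the same rate as the linear equation $\mathcal Lu=\mathcal Lu^*$.

**Operator conditioning.** When $\mathbb A$ is invertible, the same inequality gives geometric convergence for all times (proved in **SM** A.5).

**Theorem 2.7.** *Let the model be $(b,\mu)$-flat with $\operatorname{dist}(v_i,\operatorname{ran}T)\le1$ for all $i$. Suppose that $\mathbb A$ has smallest eigenvalue $\lambda_{\min}>0$, that $\mu\le c\lambda_{\min}$, and that $\eta(b^2+\mu)\le c_0$. Set $\theta^*=\theta_0+\mathbb A^{-1}T^\dagger e$ and $\epsilon_*=\|u_{\theta^*}-u^*\|$. Then for all $k$,*
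$$L(\theta_k)+\lambda_{\min}\|\theta_k-\theta^*\|^2\le C(1-c\eta\lambda_{\min})^kL(\theta_0)+C\epsilon_*^2. \tag{2.7}$$

For a linear model and $Z=X$, we may take $b^2=\lambda_{\max}(\mathbb A)$ and $\eta=c_0/b^2$. The contraction factor is then $1-c/\kappa(\mathbb A)$, and $\epsilon_*$ is the best approximation error of the model. If the PDE is also linear, replacing $u^*$ by $u_{\theta^*}$ changes $L$ only by a constant and removes $\epsilon_*$. This recovers the rate in Theorem 2.3 of De Ryck et al. (2024).

**Remark 2.8.** Neither (A2) nor the resolution condition can be dropped. If $\mathcal J$ has a second critical point in $\mathcal S$, every model initialized there stays there. For the resolution condition, take $F(x,y)=(x,y+10\sin x)$ on $\mathbb R^2$ with $\mathcal L=I$, which satisfies Assumption 2.1. The model $u_\theta=(\theta,0)$ contains the solution and has $\kappa(\mathbb A)=1$. Yet $L'(\theta)=\theta+50\sin2\theta$, so $L$ has a local minimum in $(3\pi/4,\pi)$. For nonlinear equations, perfect conditioning and exact representability do not ensure convergence.

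## 3 Training and preconditioning networks of finite width.

**Shallow networks.** Let $\mathbb B\subset\mathbb R^{d_0}$ be a closed ball. Let $\Gamma:C^r(\mathbb B)\to Z$ be a bounded linear map whose range is dense in $X$. It turns a network $U$ into a trial function. For the equations of Proposition 2.2 we use the following standard choices, with $\mathbb B$ large enough.

- In (a) and (c), $\Gamma U=U|_\Omega$.
- In (b), $\Gamma U=\chi U|_\Omega$, where $\chi$ is smooth, positive in $\Omega$, and vanishes exactly to first order on $\partial\Omega$.
- In (d), $\Gamma U=U(t,\cos x,\sin x)$, with sine and cosine taken componentwise. For Navier–Stokes we take the spatial Laplacian of this function, so that the network represents the stream function.

In each case the range contains all elements of $X$ that are smooth up to the boundary, so it is dense.

Let $\sigma\in C^{r+2}(\mathbb R)$ be non-polynomial, with polynomially bounded derivatives of orders $0$ to $r+2$. For $\omega=(a,w)\in\mathbb R\times\mathbb R^{d_0+1}$ and $\tilde x=(x,1)$, set $\psi(\omega)=\Gamma[a\sigma(w\cdot\tilde x)]$. The network is
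$$u_\theta=\frac1{\sqrt m}\sum_{i=1}^m\big(\psi(\omega_i)-\psi(\omega_i^0)\big),\qquad\theta=(\omega_1,\dots,\omega_m),\quad m\ge3. \tag{3.1}$$
All weights are trained, and the initial output is subtracted as in Chizat et al. (2019). We assume $0<\|F(0)\|\le M$.

The initial weights $\omega_i^0$ are independent samples from a sub-Gaussian law $\pi$. We require that $w$ has full support, or else that $\sigma$ is a power of ReLU and the support of $w$ is the unit sphere. Define
$$K_\infty=\mathbb E\big[D\psi(\omega)D\psi(\omega)^\dagger\big],\qquad E_\infty(\tau;v)=\langle v,(I+\tau K_\infty)^{-1}v\rangle,\qquad E_\infty(\tau)=E_\infty(\tau;u^*).$$
Constants may now also depend on $\Gamma,\sigma,\pi$. They never depend on $m,k,\eta,\tau$ or the failure probability $\delta$. The following lemma is proved in **SM** B.1.

**Lemma 3.1.** *For every $v\in X$, $E_\infty(\tau;v)\to0$ as $\tau\to\infty$. Moreover, there are constants $b,q$ and $R\ge1$ such that, for each $\tau\ge1$, the following hold with probability at least $1-C\tau(\log m)^q/m$.*

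1. *The network is $(b,\mu)$-flat with $\mu^2=C(\log m)^q/m$.*
2. *$E(R^2;v_i)\le\frac12$ for all $i$. In particular, the network is $R$-resolving.*
3. *$\frac12E_\infty(\tau)\le E(\tau)\le2E_\infty(\tau)$.*

Combining it with Theorem 2.6 gives the training rate of the network (see **SM** B.2).

**Theorem 3.2.** *Let $\eta\le c$, $\tau=\eta k\ge1$ and $\delta\in(0,1)$. Suppose that*
$$\frac m{(\log m)^q}\ge C\Big(\tau^2E_\infty(\tau)+\frac\tau\delta\Big).$$
*Then, with probability at least $1-\delta$, the loss is nonincreasing up to step $k$, and*
$$c\,E_\infty(\tau)\le\frac1k\sum_{j=0}^{k-1}L(\theta_j)\le C\,E_\infty(\tau),\qquad\|u_{\theta_k}-u^*\|^2\le C\,E_\infty(\tau).$$

Since $E_\infty(\tau)\to0$, gradient descent with a constant step solves each equation of Proposition 2.2 to any accuracy. If $u^*\in\operatorname{ran}K_\infty^{1/2}$, then $E_\infty(\tau)\le C/\tau$. In that case, loss $\varepsilon$ is reached in $O(1/\varepsilon)$ steps at width $O(1/\varepsilon)$, up to logarithms. A condition number bound cannot give this, because $\operatorname{tr}\mathbb A$ is of order one and hence $\lambda_{\min}=O(1/m)$.

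**Analysis of a semilinear Poisson equation.** We make the rate explicit in case (c), with $d_0=d$ and $r=2$. For $v\in H^2(\mathbb R^d)$ let
$$\operatorname{tail}(v,\Lambda)^2=\int_{|\xi|>\Lambda}|\xi|^4|\hat v(\xi)|^2\,d\xi.$$
We say that $u^*$ has *exact smoothness* $s>2$ if
$$\operatorname{tail}(\bar u,\Lambda)\le C\Lambda^{2-s}\quad\text{and}\quad\operatorname{tail}(\zeta u^*,\Lambda)\ge c\Lambda^{2-s}\qquad\text{for all }\Lambda\ge1.$$
Here $\bar u\in H^2(\mathbb R^d)$ is some extension of $u^*$, and $\zeta\in C_c^\infty(\Omega)$ is some cutoff whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. An example is $|x-x_0|^{s-d/2}$, with $x_0\in\Omega$ and $s-d/2$ not an even integer. The next result is proved in **SM** B.3.

**Corollary 3.3.** *In case (c), let $u^*$ have exact smoothness $s$. Let $\eta\le c$ and $\tau=\eta k\ge C$.*

1. *Let $\sigma(z)=\max(z,0)^p$ with an integer $p\ge5$, and let $\pi$ be uniform on $\{\pm1\}\times\mathbb S^d$. Suppose $s<s_p:=p+\frac{d-1}2$, and set $\alpha=\frac{s-2}{s_p-2}$. If $m/(\log m)^q\ge C\tau^{2-\alpha}/\delta$, then with probability at least $1-\delta$,*
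$$c\,\tau^{-\alpha}\le L(\theta_k)\le C\tau^{-\alpha}.$$
2. *Let $\sigma=\tanh$, and let $\pi$ be standard Gaussian. If $m/(\log m)^q\ge C\tau^3/\delta$, then with probability at least $1-\delta$,*
$$L(\theta_k)\ge c\,(\log\tau)^{-4(s-2)}.$$

Thus a sufficiently wide network needs on the order of $\varepsilon^{-1/\alpha}$ steps to reach loss $\varepsilon$ in the first case. In the second, it needs a number of steps exponential in a power of $1/\varepsilon$.

**Explicit preconditioning by a fixed matrix.** Let $\mathbb A_\tau^+$ be the matrix obtained from $\mathbb A$ by inverting the eigenvalues that are at least $1/\tau$ and setting the others to zero. It depends only on $\mathcal L$ and the initial network. Consider the iteration
$$\theta_{k+1}=\theta_k-\eta\,\mathbb A_\tau^+\nabla L(\theta_k), \tag{3.2}$$
in which $\tau$ is now a free parameter. The following theorem is proved in **SM** B.4.

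**Theorem 3.4.** *Let $Z=X$, $\eta\le c$ and $\tau\ge R^2$. Suppose that $m/(\log m)^q\ge C(\tau^2+\tau/\delta)$. Then, with probability at least $1-\delta$, the iterates (3.2) satisfy*
$$L(\theta_k)+\|u_{\theta_k}-u^*\|^2\le C(1-c\eta)^k+C\,E_\infty(\tau)\qquad\text{for all }k.$$

At a fixed step size, (3.2) reaches a loss of order $E_\infty(\tau)$ in $O(\log\tau)$ steps. By Theorem 3.2, this is the mean loss of plain gradient descent after $\tau/\eta$ steps. Choosing $\tau$ with $CE_\infty(\tau)\le\varepsilon/2$ gives loss $\varepsilon$ in $O(\log(1/\varepsilon))$ steps from random initialization. This applies in particular to the two-dimensional Navier–Stokes equations.

## 4 Discussion.

**Summary.** For semilinear PDEs without spurious critical points in function space, the mean training loss is equivalent to the resolvent form (2.3). The nonlinearity affects the constants and requires the model to resolve finitely many fixed functions, but it does not change the order of convergence. Consequently, it suffices to precondition the linear part.

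**Related Work.** The matrix $\mathbb A$, its operator interpretation, and preconditioning by a linear change of parameters are taken from De Ryck et al. (2024). They also test a regularized inverse of $\mathbb A$, recomputed at each step. Such iterations are close to the energy natural gradient method of Müller & Zeinhofer (2023), and spectral truncation is a standard regularization. Our contribution in Theorem 3.4 is the convergence guarantee.

The closest convergence results treat the same integral loss as we do. Jiang et al. (2023) consider linear elliptic equations and Sirignano et al. (2026) consider case (b), both without rates. The latter use a priori bounds and compactness to identify limit points of training, whereas we use compactness to extract the finite test set of Lemma 2.4. Their network normalization and regularity assumptions differ somewhat from ours. Riedl et al. (2026) prove global convergence of regularized Newton and Gauss–Newton methods for linear PDEs, with geometric rates on finitely many modes. Also for linear PDEs, Lu et al. (2022) obtain rates for kernel models, and Nießen & Müller (2025) obtain finite-width bounds for projected gradient descent.

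Other finite-width results, such as Xu et al. (2024), fix a set of collocation points and depend on the smallest eigenvalue of the resulting kernel matrix. For nonlinear PDEs, Zhao & Luo (2025) prove convergence of random feature models to critical points. He et al. (2025) compute Gram spectra for powers of ReLU in one dimension.

Several ingredients of our proofs are known. When both the PDE and the model are linear, (2.6) follows from the spectral theory of Landweber iteration (Engl et al., 1996). Alternative (i) of Lemma 2.4 is a weak form of the tangential cone condition, which Hanke et al. (1995) use to prove local convergence. The resolution condition is analogous to the fine-mesh condition of Schatz (1974). Tracking the distance to a reference parameter is common in the analysis of wide networks (Ji & Telgarsky, 2020), as are resolvent comparisons for random features (Rudi & Rosasco, 2017).

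**Limitations and Future Work.** Our constants come from compactness and are not explicit. In particular, we do not track their dependence on the viscosity or the dimension. A mean loss cannot decay faster than $1/k$, so (2.6) does not detect faster decay of the last iterate. We use exact integrals, and in case (d) we penalize the initial condition in $H^1$. Theorem 3.4 counts steps and excludes the cost of diagonalizing $\mathbb A$. The networks remain in the lazy regime, so our lower bounds say nothing about feature learning. Quasilinear equations and deep networks are not treated.

---

# Supplementary material

## A Details for Section 2

### A.1 Proof of Proposition 2.2

The operator $F'(u)=\mathcal L+\mathcal N'(\iota u)\iota$ is Fredholm of index zero, so it is injective if and only if it is surjective. We use the following criterion.

*If all sublevel sets of $\|F\|$ are bounded and every $F'(u)$ is injective, then (A1) and (A2) hold for every $M$.*

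Indeed, $F$ is then a local diffeomorphism. It is also proper: if $F(u_j)$ converges, then $u_j$ is bounded, so along a subsequence $\iota u_j$ converges, and hence so does $\mathcal Lu_j$. A proper local homeomorphism between Banach spaces is bijective (Ambrosetti & Prodi, 1993, Chapter 3), so $F$ has exactly one zero. Since $F'(u)$ is onto, $\nabla\mathcal J(u)=0$ forces $F(u)=0$.

**(a)** Let $\mathcal Lu=(\mathcal Du,\sqrt\lambda u|_{\partial\Omega})$ on smooth functions, and let $Y$ be the closure of its range. Let $X$ be the completion of the smooth functions modulo $\ker\mathcal L$ in the norm $\|\mathcal Lu\|$. The data lie in $Y$ because $\inf\mathcal J=0$. Take $W=\{0\}$. Then $F(u)=\mathcal L(u-u^*)$, and all conditions hold with $\beta=0$.

**(b)** By elliptic regularity, $\mathcal L:H^2\cap H^1_0\to L^2$ is an isomorphism. Take $W=W^{1,p}(\Omega)$, with $p>2$ close enough to $2$ that the embedding of $H^2$ is compact. A function with bounded continuous derivative induces a $C^1$ superposition operator from $L^p$ to $L^2$, so $\mathcal N$ is $C^1$.

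Since $\varphi$ is bounded, so is $\mathcal S$. Surjectivity of $F'(u)$ gives injectivity and shows that critical points are zeros. Uniqueness then gives (A2). Taylor's formula gives (A3) with $Z=X\cap W^{1,4}$, which equals $X$ for $d\le4$.

**(c)** Let $X$ consist of the sums $u=u_1+u_2$, where $u_1\in H^2\cap H_0^1$ and $u_2$ is the harmonic extension of a function in $L^2(\partial\Omega)$. Then $\mathcal Lu=(-\Delta u,\sqrt\lambda u|_{\partial\Omega})$ is an isomorphism. Harmonic extension is bounded from $L^2(\partial\Omega)$ to $H^{1/2}(\Omega)$ (Lions & Magenes, 1972, Chapter 2). Hence $X$ embeds compactly in $W=L^p$ for some $p>2$, and $\mathcal N$ is $C^1$ as before. Condition (A3) holds with $Z=X\cap L^4$, which equals $X$ for $d\le2$.

Suppose $F(u)$ is bounded. Then the boundary values of $u$ are bounded in $L^2(\partial\Omega)$, so $u_2$ is bounded in $L^2(\Omega)$. Therefore $-\Delta u_1+\varphi(u_1+u_2)-\varphi(u_2)$ is bounded in $L^2$. Testing with $u_1$ and using monotonicity bounds $u_1$ in $H^1$. Hence $\varphi(u)$ is bounded in $L^2$, and $u$ is bounded in $X$.

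If $F'(u)z=0$, then $z\in H^2\cap H_0^1$ and $-\Delta z+\varphi'(u)z=0$. Testing with $z$ gives $z=0$, and the criterion applies.

**(d)** Let $X=H^1(0,t_f;L^2)\cap L^2(0,t_f;H^2)$, which embeds in $C([0,t_f];H^1)$. The map $\mathcal Lu=(\partial_tu-\nu\Delta u,\sqrt\lambda u(0))$ is an isomorphism. By the Aubin–Lions lemma, $X$ embeds compactly in $L^2(0,t_f;H^1)$. By interpolation, it embeds compactly in $W=L^6(0,t_f;H^1)$.

For Burgers and Navier–Stokes, $\varphi[u]=\mathbf v[u]\cdot\nabla u$, where $\mathbf v$ is linear and $\|\mathbf v[u]\|_\infty\le C\|u\|_{H^1}$. For Allen–Cahn we have $H^1\subset L^6$. In all cases $\varphi$ is thus a continuous polynomial of degree at most three from $H^1$ to $L^2$, and hence from $W$ to space-time $L^2$. This gives the form (2.1). It also gives (A3) with $Z=X$, once $\mathcal S$ is known to be bounded.

Suppose $F(u)$ is bounded, so that $y=\partial_tu-\nu\Delta u+\varphi[u]$ is bounded in space-time $L^2$ and $u(0)$ is bounded in $H^1$. Since $\int u\varphi[u]\ge-\|u\|_{L^2}^2$, testing with $u$ bounds $u$ in $L^\infty L^2\cap L^2H^1$. For Burgers and Navier–Stokes, testing with $-\Delta u$ gives
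$$\frac d{dt}\|\nabla u\|_{L^2}^2\le C\|y\|_{L^2}^2+C\big(1+\|u\|_{H^1}^2\big)\|\nabla u\|_{L^2}^2.$$
The same holds for Allen–Cahn because $-\int u^3\Delta u\ge0$. Gronwall's lemma bounds $u$ in $L^\infty H^1$. Hence $\varphi[u]$ is bounded in space-time $L^2$, and $u$ is bounded in $X$.

Finally, $\|\varphi'[u]z\|_{L^2}\le C(1+\|u\|_{H^1}^2)\|z\|_{H^1}$. If $F'(u)z=0$, testing with $z$ and using Young's inequality gives $\frac d{dt}\|z\|_{L^2}^2\le C_u\|z\|_{L^2}^2$, with $z(0)=0$. So $z=0$, and the criterion applies. ∎

### A.2 Proof of Lemma 2.4

If $u_j\rightharpoonup u$ in $X$, then $\iota u_j\to\iota u$. Hence $F(u_j)\rightharpoonup F(u)$, and $F'(u_j)\to F'(u)$ in operator norm. Closed balls of $X$ are weakly compact and weakly metrizable. It follows that $\mathcal S$ is weakly compact and that $F'$ is bounded on balls. The latter gives the two upper bounds in (2.4). It also follows that, for fixed $v$, the function
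$$u\mapsto\langle\nabla\mathcal J(u),v\rangle=\langle F(u),F'(u)v\rangle$$
is weakly continuous on $\mathcal S$.

Since $F'(u^*)$ is injective and Fredholm, there is $a>0$ with $\|F'(u^*)v\|\ge a\|v\|$ for all $v$. Choose $\varrho>0$ such that $\|F'(u)-F'(u^*)\|\le a/9$ whenever $\|\iota(u-u^*)\|_W<\varrho$. Let
$$\mathcal O=\{u\in\mathcal S:\|\iota(u-u^*)\|_W<\varrho\}.$$
This set is *weakly* open in $\mathcal S$. For $u\in\mathcal O$, integrating $F'$ along the segment from $u^*$ to $u$ gives
$$\|F(u)\|\ge\tfrac{8a}9\|u-u^*\|,\qquad\|F(u)-F'(u)(u-u^*)\|\le\tfrac{2a}9\|u-u^*\|\le\tfrac14\|F(u)\|.$$
So (i) and the lower bound in (2.4) hold on $\mathcal O$. If $\mathcal O=\mathcal S$, take $v_1=0$.

Otherwise, by (A2), each $u\in\mathcal S\setminus\mathcal O$ admits a $v$ with $\langle\nabla\mathcal J(u),v\rangle>1$. This inequality persists on a weak neighbourhood of $u$ in $\mathcal S$. The set $\mathcal S\setminus\mathcal O$ is weakly compact, so there are finitely many $v_i$ with $\max_i\langle\nabla\mathcal J(u),v_i\rangle>1$ on all of it.

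In particular, $\|F\|$ is bounded away from zero on $\mathcal S\setminus\mathcal O$. As $\mathcal S$ is bounded, the lower bound in (2.4) holds there too. Now fix $B$ and multiply each $v_i$ by $3BM$. ∎

### A.3 Proof of Lemma 2.5

Write $u=u_\theta$, $\rho=\|F(u)\|$ and $\gamma=\nabla L(\theta)=T_\theta^\dagger\nabla\mathcal J(u)$. For any $\theta\in\Sigma$ with $u_\theta\in\mathcal S$, flatness and (2.4) give
$$\|\nabla\mathcal J(u)\|\le B\rho,\qquad\|\gamma\|\le bB\rho,\qquad|\gamma|_*\le\mu B\rho. \tag{A.1}$$
Since $\Sigma$ is convex, we also have
$$\|u_{\theta'}-u_\theta-T_\theta(\theta'-\theta)\|\le\tfrac\mu2\|\theta'-\theta\|^2\qquad(\theta,\theta'\in\Sigma). \tag{A.2}$$

*Descent.* Let $z=u_{\theta^+}-u$. Then $\|z\|_Z\le b\eta\|\gamma\|\le c_0BM\le1$ for small $c_0$. By (A.2), $\|z+\eta T_\theta\gamma\|\le\frac\mu2\eta^2\|\gamma\|^2$. By (A3), $F(u+z)=F(u)+F'(u)z+y$ with $\|y\|\le\beta\|z\|_Z^2$. Expanding the square gives
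$$L(\theta^+)-L(\theta)\le-\eta\|\gamma\|^2+\Big[\tfrac12BM\mu+\big(M\beta+\tfrac12(B+\beta)^2\big)b^2\Big]\eta^2\|\gamma\|^2.$$
For small $c_0$ we conclude that
$$\eta\|\gamma\|^2\le2\big(L(\theta)-L(\theta^+)\big). \tag{A.3}$$

*Alignment.* We claim that
$$\langle\nabla\mathcal J(u),u-u^*\rangle\ge\tfrac34\rho^2-2R^2\|\gamma\|^2. \tag{A.4}$$
This is clear under alternative (i). Suppose that (ii) holds with index $i$. We have $\|T_\theta h_i-v_i\|\le1+\mu R\|\theta-\theta_0\|\le2$, so
$$R\|\gamma\|\ge\langle\gamma,h_i\rangle=\langle\nabla\mathcal J(u),T_\theta h_i\rangle\ge3BM-2BM=BM.$$
The right side of (A.4) is then at most $\frac34M^2-2B^2M^2\le-B^2M^2$. The left side is at least $-B^2M^2$ by (2.4). This proves the claim.

*Conclusion.* By (A.2), $\|T_\theta(\theta-\vartheta)-(u-u^*)\|\le\epsilon$. Using (A.4) and $B\rho\epsilon\le\frac14\rho^2+B^2\epsilon^2$, we obtain
$$\langle\gamma,\theta-\vartheta\rangle\ge L(\theta)-B^2\epsilon^2-2R^2\|\gamma\|^2.$$
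Therefore
$$\|\theta^+-\vartheta\|^2\le\|\theta-\vartheta\|^2-2\eta L(\theta)+2\eta B^2\epsilon^2+(4R^2+\eta)\,\eta\|\gamma\|^2.$$
By (A.3), the last term is at most $A(L(\theta)-L(\theta^+))$. ∎

### A.4 Proof of Theorem 2.6

Write $E=E(\tau)$, $L_j=L(\theta_j)$ and $\rho_j=\sqrt{2L_j}$.

*The reference parameter.* Let $z=(I+\tau K)^{-1}e$, $h=\tau T^\dagger z$ and $\vartheta=\theta_0+h$. Then $Th=e-z$ and $\|z\|^2+\|h\|^2/\tau=E$. We have $|h|_*\le\mu\tau\sqrt E\le1$, so $\vartheta\in\Sigma$. By (A.2),
$$\|u_\vartheta-u^*\|\le\sqrt E+\tfrac12\mu\tau E\le2\bar E^{1/2}.$$

Set $A=8R^2+2\eta$ and $\Phi_j=\|\theta_j-\vartheta\|^2+AL_j$. Since $\tau\ge\eta$ and $\eta b^2\le1$, we have $\tau E\ge\eta E(\eta)\ge\eta\|e\|^2/2$. With (2.4), this gives $\eta L_0\le B^2\tau E$. Hence $\Phi_0\le C_1\tau\bar E$, where $C_1=1+2B^2+4M^2$. Let $C_2=C_1+18B^2$.

*Upper bound.* We show by induction on $j\le k$ that $\theta_0,\dots,\theta_j\in\Sigma$, that $L_0\ge\dots\ge L_j$, and that
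$$\Phi_j+2\eta\sum_{l<j}L_l\le(C_1\tau+18B^2\eta j)\bar E. \tag{A.5}$$
This holds for $j=0$. Assume it for some $j<k$. The right side of (A.5) is at most $C_2\tau\bar E$. As $A\ge2\eta$, we get $\eta\sum_{l\le j}\rho_l^2\le C_2\tau\bar E$. By (A.1) and Cauchy–Schwarz,
$$|\theta_{j+1}-\theta_0|_*\le\mu B\eta\sum_{l\le j}\rho_l\le\mu B\tau(C_2\bar E)^{1/2}\le\tfrac12, \tag{A.6}$$
provided the constant $c$ in the hypothesis is small. Thus $\theta_{j+1}\in\Sigma$. Since $R^2\le\tau\bar E$, we similarly have
$$\mu R\|\theta_j-\theta_0\|\le(1+\sqrt{C_2})\,\mu\tau\bar E\le1.$$
So Lemma 2.5 applies at $\theta_j$, with
$$\epsilon\le2\bar E^{1/2}+\tfrac12C_2\mu\tau\bar E\le3\bar E^{1/2}.$$
It gives $L_{j+1}\le L_j$ and $\Phi_{j+1}+2\eta L_j\le\Phi_j+18B^2\eta\bar E$, which completes the induction. Taking $j=k$ in (A.5), we find
$$\bar L:=\frac1k\sum_{j<k}L_j\le\tfrac12C_2\bar E.$$
The last assertion of the theorem follows from $L_k\le\bar L$ and (2.4).

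*Lower bound.* We now use the last iterate as the reference. Let $D_j=\|\theta_j-\theta_k\|^2$ and $D=\max_{j\le k}D_j$. By (2.4) and monotonicity of the loss, $\|u_{\theta_j}-u_{\theta_k}\|\le2B\rho_j$. With (A.1) and (A.2), this gives for $j<k$
$$D_j-D_{j+1}\le2\eta\langle\nabla L(\theta_j),\theta_j-\theta_k\rangle\le2\eta B\rho_j\big(2B\rho_j+\tfrac\mu2D\big).$$
Sum from any index up to $k-1$, and use $D_k=0$ and (A.6). We get $D\le8B^2\tau\bar L+\frac12D$, and hence
$$\|\theta_k-\theta_0\|^2\le16B^2\tau\bar L.$$
By (A.2), and since $\mu\tau\bar L^{1/2}\le1$ by (A.6),
$$\|T(\theta_k-\theta_0)-e\|\le B\rho_k+8B^2\mu\tau\bar L\le C\bar L^{1/2}.$$
Taking $h=\theta_k-\theta_0$ in (2.3) gives $E\le C\bar L$. ∎

### A.5 Proof of Theorem 2.7

Write $\ell=\lambda_{\min}\le b^2$. Since $\|Th\|\ge\sqrt\ell\|h\|$, the model is $R$-resolving with $R=(1+\max_i\|v_i\|)/\sqrt\ell$. As $\eta\ell\le1$, we can take $A=C_3/\ell$ in Lemma 2.5, with a constant $C_3\ge1$.

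Every $h$ equals $T^\dagger(T\mathbb A^{-1}h)$, so $|h|_*\le\mu\|h\|/\sqrt\ell$. Therefore the ball
$$\mathcal B=\{\theta:\mu\|\theta-\theta_0\|\le\sqrt\ell/2\}$$
lies in $\Sigma$. On this ball $\|T_\theta-T\|\le\sqrt\ell/2$, and so
$$\|u_\theta-u_{\theta'}\|\ge\tfrac12\sqrt\ell\,\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal B). \tag{A.7}$$
We have $\|\theta^*-\theta_0\|\le\|e\|/\sqrt\ell\le BM/\sqrt\ell$. For small $\mu/\ell$ it follows that $\theta^*\in\mathcal B$ and, by (A.2), that $\epsilon_*\le C$.

Suppose $\theta_j\in\mathcal B$ and $u_{\theta_j}\in\mathcal S$. By (A.7) and (2.4), $\|\theta_j-\theta_0\|\le4BM/\sqrt\ell$. The next step has length at most $\eta bBM\le BM/\sqrt\ell$. For small $\mu/\ell$ we thus have $\theta_{j+1}\in\mathcal B$ and $\mu R\|\theta_j-\theta_0\|\le1$. Lemma 2.5 then gives $u_{\theta_{j+1}}\in\mathcal S$. By induction, the lemma applies at every step with $\vartheta=\theta^*$.

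Let $L_j=L(\theta_j)$, $D_j=\|\theta_j-\theta^*\|^2$ and $\Phi_j=D_j+AL_j$. By (A.7) and (2.4),
$$\ell\Phi_j\le C_4(L_j+\epsilon_*^2)\le C,\qquad C_4\ge1. \tag{A.8}$$
The error term in (2.5) therefore satisfies
$$\epsilon^2\le2\epsilon_*^2+\tfrac12\mu^2D_j^2\le2\epsilon_*^2+C(\mu/\ell)^2(L_j+\epsilon_*^2).$$
For small $\mu/\ell$, (2.5) and (A.8) give
$$\Phi_{j+1}\le\Phi_j-\eta L_j+C\eta\epsilon_*^2\le(1-\eta\ell/C_4)\Phi_j+C'\eta\epsilon_*^2.$$
Iterating yields $\ell\Phi_k\le(1-\eta\ell/C_4)^k\ell\Phi_0+C\epsilon_*^2$. Finally, $\ell\Phi_0\le\|e\|^2+C_3L_0\le CL_0$ and $\ell\Phi_k\ge\ell D_k+L_k$. ∎

## B Details for Section 3

### B.1 Proof of Lemma 3.1

*Injectivity of $K_\infty$.* Suppose $K_\infty v=0$. Then $D\psi(\omega)^\dagger v=0$ almost surely. Its $a$-component is $\langle v,\Gamma[\sigma(w\cdot\tilde x)]\rangle$. By continuity, and by homogeneity in the ReLU case, this vanishes for all $w$.

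For non-polynomial $\sigma\in C^r$, the functions $\sigma(w\cdot\tilde x)$ span a dense subspace of $C^r(\mathbb B)$ (Pinkus, 1999, Theorem 4.1). As $\Gamma$ has dense range, $v=0$. The spectral theorem and dominated convergence now give $E_\infty(\tau;v)\to0$ for every $v$. Fix $R\ge1$ with $E_\infty(R^2;v_i)\le\frac14$ for all $i$.

*Flatness.* The map $\psi$ is $C^2$ with values in $Z$. For some $q$, its first and second derivatives on the unit ball around $\omega$ are bounded by $G(\omega)=C(2+|\omega|)^q$. Since $\pi$ is sub-Gaussian, there is $G_m$ with $G_m^2=C(\log m)^q$ and $\mathbb P(G>G_m)\le m^{-2}$. Set $b^2=\mathbb EG^2+1$. By a union bound and Chebyshev's inequality, with probability at least $1-C/m$,
$$\max_iG(\omega_i^0)\le G_m,\qquad\frac1m\sum_iG(\omega_i^0)^2\le b^2.$$

Write $h=(h^1,\dots,h^m)$ in blocks, one for each neuron, and take $|h|_*=\max_i|h^i|$. Since $T_\theta h=m^{-1/2}\sum_iD\psi(\omega_i)h^i$, Cauchy–Schwarz gives $\|T_\theta h\|_Z\le b\|h\|$ on $\Sigma$. On $\Sigma$ we also have
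$$\|(T_\theta-T_{\theta'})h\|\le\frac{G_m}{\sqrt m}\sum_i|\omega_i-\omega_i'||h^i|,\qquad|T_\theta^\dagger v|_*\le\frac{G_m}{\sqrt m}\|v\|.$$
This proves statement 1 with $\mu=G_m/\sqrt m$.

*Comparison of resolvents.* Fix $t>0$ and $v\ne0$. Set
$$z=(I+tK_\infty)^{-1}v,\qquad E_0=E_\infty(t;v)=\|z\|^2+t\langle z,K_\infty z\rangle,\qquad y=t(K-K_\infty)z.$$
The operator $K$ is a mean of $m$ independent copies of $D\psi D\psi^\dagger$. Splitting according to whether $G\le G_m$, we get
$$\mathbb E\|y\|^2\le\frac{t^2}m\mathbb E\|D\psi D\psi^\dagger z\|^2\le\frac{t^2}m\Big(G_m^2\langle z,K_\infty z\rangle+\|z\|^2\,\mathbb E[G^4\mathbf 1_{G>G_m}]\Big)\le\Big(\frac{tG_m^2}m+\frac{Ct^2}{m^2}\Big)E_0.$$
By Markov's inequality, $\|y\|^2\le E_0/4$ except with probability at most $4tG_m^2/m+Ct^2/m^2$. Since $v=(I+tK)z-y$ and $\langle z,v\rangle=E_0$,
$$E(t;v)=E_0-\langle z,y\rangle+\langle y,(I+tK)^{-1}y\rangle.$$
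When $\|y\|^2\le E_0/4$, this lies in $[E_0/2,2E_0]$.

Apply this to $(t,v)=(\tau,u^*)$ and to $(R^2,v_i)$ for each nonzero $v_i$. We may assume $\tau\le m$, since otherwise the lemma is vacuous. A union bound gives the inequalities in statements 2 and 3. By (2.3), $E(R^2;v_i)\le\frac12$ implies that the network is $R$-resolving. ∎

### B.2 Proof of Theorem 3.2

By the width condition, the event of Lemma 3.1 has probability at least $1-\delta$, and $\mu\le1$. So $\eta\le c_0/(b^2+1)$ is an admissible step. For $\tau\ge1$ we have $\tau E_\infty(\tau)\ge E_\infty(1)>0$. On this event, therefore,
$$\bar E\le2E_\infty(\tau)+R^2/\tau\le CE_\infty(\tau)\le C\|u^*\|^2.$$
It follows that
$$\big(\mu\tau\max\{\bar E,\bar E^{1/2}\}\big)^2\le C\,\frac{(\log m)^q}m\,\tau^2E_\infty(\tau).$$
The right side is as small as required if the constant in the width condition is large. Theorem 2.6 and statement 3 of Lemma 3.1 give the result. ∎

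### B.3 Proof of Corollary 3.3

Let $\mathcal H$ be the space of functions on $\mathbb B$ of the form
$$U(x)=\mathbb E\big[h_0(\omega)\sigma(w\cdot\tilde x)+a\,\sigma'(w\cdot\tilde x)\,h_1(\omega)\cdot\tilde x\big],\qquad h=(h_0,h_1)\in L^2(\pi;\mathbb R^{d+2}),$$
normed by the smallest possible $\|h\|_{L^2(\pi)}$. The map $T_\infty:h\mapsto\Gamma U$ satisfies $T_\infty T_\infty^\dagger=K_\infty$. As in (2.3),
$$E_\infty(\tau)=\min_{U\in\mathcal H}\big\{\|\Gamma U-u^*\|^2+\|U\|_{\mathcal H}^2/\tau\big\}. \tag{B.1}$$
The trace theorem gives $\|v\|\le C\|v\|_{H^2(\Omega)}$. Interior elliptic regularity gives $\|\zeta v\|_{H^2(\mathbb R^d)}\le C\|v\|$. So the minimizer $U$ in (B.1) satisfies, for all $\Lambda\ge1$,
$$c\Lambda^{2-s}\le\operatorname{tail}(\zeta u^*,\Lambda)\le CE_\infty(\tau)^{1/2}+\operatorname{tail}(\zeta U,\Lambda),\qquad\|U\|_{\mathcal H}^2\le\tau E_\infty(\tau). \tag{B.2}$$

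*Statement 1.* We use Theorem 2.3 of Liu et al. (2025). For an integer $j\ge0$, it states that the functions
$$\int_{\mathbb S^d}\max(w\cdot\tilde x,0)^jh(w)\,dw,\qquad h\in L^2(\mathbb S^d),$$
are exactly those in $H^{j+(d+1)/2}(\mathbb B)$, and that the smallest $\|h\|_{L^2}$ is an equivalent norm. Apply this with $j=p$ and $j=p-1$. Multiplication by a coordinate is bounded on $H^{s_p}(\mathbb B)$, and the last coordinate of $\tilde x$ is $1$. Hence $\mathcal H=H^{s_p}(\mathbb B)$, with equivalent norms.

Set $\Lambda=\tau^{1/(2s_p-4)}$. Let $\bar u_\Lambda$ be the part of $\bar u$ with frequencies $|\xi|\le\Lambda$. Then $\|\bar u-\bar u_\Lambda\|_{H^2}\le C\Lambda^{2-s}$, and summing over dyadic shells gives $\|\bar u_\Lambda\|_{H^{s_p}}\le C\Lambda^{s_p-s}$. By (B.1), $E_\infty(\tau)\le C\Lambda^{4-2s}=C\tau^{-\alpha}$. Conversely, the minimizer satisfies
$$\operatorname{tail}(\zeta U,\Lambda)\le C\Lambda^{2-s_p}\|U\|_{\mathcal H}\le CE_\infty(\tau)^{1/2},$$
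so (B.2) gives $E_\infty(\tau)\ge c\tau^{-\alpha}$.

Theorem 3.2 at step $k$, with failure probability $\delta/2$, now gives the upper bound on $L(\theta_k)$. For the lower bound, apply it also at step $Jk$, where $J$ is an integer. Monotonicity of the loss gives
$$cJk(J\tau)^{-\alpha}\le\sum_{j<Jk}L(\theta_j)\le Ck\tau^{-\alpha}+Jk\,L(\theta_k).$$
Since $\alpha<1$, we can fix $J$ with $cJ^{1-\alpha}\ge2C$. Then $L(\theta_k)\ge(C/J)\tau^{-\alpha}$. The stated width suffices for both applications.

*Statement 2.* The function $\tanh$ is bounded and analytic on the strip $|\operatorname{Im}z|\le1$, so $|\sigma^{(j)}|\le Cj!$ on $\mathbb R$. Gaussian moments satisfy $\mathbb E(1+|w|)^{2j}\le C^{j+1}j!$. By Cauchy–Schwarz, the derivatives of order $j$ of $U\in\mathcal H$ are bounded by $C^{j+1}(j!)^2\|U\|_{\mathcal H}$. By Leibniz' rule, a bound of the same form holds for $\zeta U$. Hence there is $C_5\ge1$ such that, for all $j\ge1$,
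$$\operatorname{tail}(\zeta U,\Lambda)\le\Lambda^{-j}\|\zeta U\|_{H^{j+2}}\le C\,(C_5j^2/\Lambda)^j\|U\|_{\mathcal H}.$$
Choose $j=\lceil\log\tau\rceil$ and $\Lambda=3C_5j^2$. For the minimizer in (B.1), the right side is at most $C\tau^{-1}\|U\|_{\mathcal H}\le CE_\infty(\tau)^{1/2}$. By (B.2),
$$E_\infty(\tau)\ge c(\log\tau)^{-4(s-2)}.$$

Apply Theorem 3.2 at step $Jk$ with $J=\lceil\sqrt\tau\rceil$, which the stated width allows. By monotonicity of the loss,
$$c(\log\tau)^{-4(s-2)}\le\frac1{Jk}\sum_{j<Jk}L(\theta_j)\le\frac{L(\theta_0)}{\sqrt\tau}+L(\theta_k).$$
For $\tau\ge C$, the first term on the right is at most half of the left side. ∎

### B.4 Proof of Theorem 3.4

We work on the event of Lemma 3.1, which has probability at least $1-\delta$. Let $\Pi$ be the spectral projection of $K$ for the interval $[1/\tau,\infty)$. The spectral theorem gives
$$\|(I-\Pi)v\|^2\le2E(\tau;v)\qquad(v\in X). \tag{B.3}$$
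If $\Pi=0$, the iterates are constant, and the claim follows from (B.3) and (2.4).

Otherwise, let $p_1,\dots,p_{n'}$ be orthonormal eigenvectors of $\mathbb A$ for all its eigenvalues $\lambda_i\ge1/\tau$. Let $P$ be the matrix with columns $\lambda_i^{-1/2}p_i$. Then $PP^\top=\mathbb A_\tau^+$ and $\|P\|^2\le\tau$. With $\theta_k=\theta_0+P\xi_k$, the iteration (3.2) is plain gradient descent for the model $\tilde u_\xi=u_{\theta_0+P\xi}$, started at $\xi_0=0$. Its initial derivative $\tilde T=TP$ is an isometry onto $\operatorname{ran}\Pi$, so its Gram matrix is the identity. We check the remaining hypotheses of Theorem 2.7.

*Flatness.* Let $\xi'_i=\xi_i/\lambda_i$. Then $P\xi=T^\dagger(TP\xi')$, so
$$|P\xi|_*\le\mu\|\xi'\|\le\mu\tau\|\xi\|.$$
Use $\mu\tau\|\xi\|$ as the seminorm of the new model. Its unit ball is mapped into $\Sigma$. On that ball, $\|\tilde T_\xi-\tilde T_{\bar\xi}\|\le\mu\tau\|\xi-\bar\xi\|$, and hence $\|\tilde T_\xi\|\le2$. As $Z=X$, the new model is $(2,2\mu\tau)$-flat. The width condition makes $2\mu\tau$ as small as Theorem 2.7 requires, and $\eta\le c_0/5$ is then admissible.

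*Resolution.* By (B.3) and $\tau\ge R^2$,
$$\operatorname{dist}(v_i,\operatorname{ran}\tilde T)^2\le2E(\tau;v_i)\le2E(R^2;v_i)\le1.$$

*Approximation error.* Let $h=P\tilde T^\dagger u^*$, so that $Th=\Pi u^*$. We have $\theta_0+h\in\Sigma$, since $\mu\tau\|u^*\|\le1$. Let $y_i$ be the coefficients of $\Pi u^*$ in the orthonormal eigenvectors $\lambda_i^{-1/2}Tp_i$ of $K$. Then
$$\|h\|^2=\sum_i\frac{y_i^2}{\lambda_i}\le2\tau\sum_i\frac{y_i^2}{1+\tau\lambda_i}\le2\tau E(\tau).$$
By (A.2), (B.3) and statement 3 of Lemma 3.1,
$$\epsilon_*\le\sqrt{2E(\tau)}+\mu\tau E(\tau)\le CE_\infty(\tau)^{1/2}.$$

Theorem 2.7 with $\lambda_{\min}=1$ gives the bound on the loss. Its proof shows that all iterates remain in $\mathcal S$, so (2.4) gives the bound on $\|u_{\theta_k}-u^*\|^2$. ∎
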